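\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\R_{\ge 0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{ISS Lyapunov Functions for Cascade Switched Systems:\\ A Short Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Input-to-state stability (ISS) is considered for a cascade of two blocks which
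switches among finitely many modes and may be reset at each switch. Zhang and
Tanwani constructed an ISS Lyapunov function for such a system. They assume that
each block has ISS Lyapunov functions, that the coupling gain is dominated near
the origin by the decay rate of the driving block, that the resets are bounded
by comparison functions, and that the average dwell-time exceeds an integral
bound. We give a short, self-contained proof of their theorem. It rests on the
fact that, after a logarithm is taken, the disturbance contributes the same
error term to flows and to jumps. One threshold therefore verifies the
definition of an ISS Lyapunov function, and no characterization theorem for ISS
is needed. The argument also removes a slack parameter from the dwell-time bound
and a flatness condition at the origin. The case of linear rates is obtained as
a corollary.
\end{abstract}

\begin{keyword}
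Switched systems \sep input-to-state stability \sep cascade connection \sep
multiple Lyapunov functions \sep average dwell-time
\end{keyword}

\end{frontmatter}

\section{Introduction}

A switched system with stable modes can be destabilized by the switches
themselves, and a standard remedy is to limit how often they occur. The average
dwell-time condition of \citet{HespMors99} does this by weighing the decay of a
Lyapunov function along flows against its growth at switches. In the presence of
disturbances, the corresponding goal is {\it input-to-state stability} (ISS) in
the sense of \citet{Sont89}. For linear decay and growth rates, dwell-time
conditions for ISS were given by \citet{VuChat07} for switched systems and by
\citet{HespLibe08} for impulsive systems.

This article concerns the main theorem of \citet[Theorem~1]{ZhanTanw19}, where
both rates may be nonlinear. We use the corrected statement in the arXiv version
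of that paper. Each mode $p$ of a two-block cascade is given a function $V_p$,
which decays at a rate at least $\psi(V_p)$ along flows and grows to at most
$\chi(V_p)$ at a switch, up to additive disturbance terms. The theorem combines
the functions $V_p$ and a timer into an explicit ISS Lyapunov function $W$,
provided that the average dwell-time is large enough in terms of $\psi$ and
$\chi$. The original proof derives two dissipation inequalities of different
types for $W$, the one for jumps by means of a weighted triangle inequality
\citep{Kell14}. It converts them into the defining property of an ISS Lyapunov
function by combining a characterization of \citet{CaiTeel09} with the
asymptotic ratio theorem of \citet{LibeShim15}. Differentiability of $W$ is
taken from a lemma of \citet{PralWang96}.

Several other works are close to this result. For impulsive systems, a condition
on the integral of $1/\psi$ from $s$ to $\chi(s)$ goes back to
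\citet{SamoPere95}, and \citet{DashMiro13} used it to prove ISS under a fixed
dwell-time. A general comparison method is developed in \citep{MancHaim20}, and
mode-dependent average dwell-times are treated in \citep{AhmeBach24}. These ISS
criteria start from Lyapunov inequalities in implication form and are proved by
estimating trajectories. \citet{LiuTanw22} consider nonlinear supply functions
in a wider setting, which includes unstable modes and integral ISS.

We prove the theorem of Zhang and Tanwani without invoking any of the results
above. Measure $V_p$ by the quantity $\int_1^{V_p} dr/\psi(r)$. Without
disturbance, this quantity falls at least at unit speed along flows and rises by
a bounded amount at a switch. A disturbance term of size $b$ adds at most
$b/\psi(V_p)$ to its derivative. Since $\psi$ is increasing, the same term adds
at most $b/\psi(V_p)$ to the bound on its rise at a switch. So the single
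condition $b \le \delta\psi(V_p)$, with $\delta$ small, makes $W$ decrease along
both flows and jumps, which is what the definition asks for. Neither dissipation
inequality for $W$ has to be derived or converted.

The ingredients are classical, and our contribution is the short complete
argument. The function $W$ is that of \citet{ZhanTanw19}, and weighting by the
exponential of a timer appears earlier in \citep{LibeNesi14}. Absorbing a
disturbance by a threshold is standard \citep{SontWang95}; for a scalar cubic
system, \citet[Example~1]{DashMiro13} use a threshold proportional to the decay
rate in both the flow and the jump estimate. Our proof happens not to need two
hypotheses of the original statement, as explained in Remark~\ref{rem:orig}. We
claim no priority for this relaxation.\footnote{We had access only to the
abstract of \citep{LiuTanw22}. The relaxation may be contained in that paper,
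and we could not compare its proof with ours line by line.} The sampled-data
application in \citep{ZhanTanw19} is not considered here.

Section~\ref{sec:prelim} fixes the system class and the notion of ISS Lyapunov
function. Section~\ref{sec:cascade} builds the functions $V_p$, proves the
theorem, and specializes it to linear rates. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm. The class $\cK$ consists of the
continuous, strictly increasing functions $\Rp\to\Rp$ that vanish at zero, and
$\Kinf$ consists of its unbounded members. The class $\Kinf$ is closed under
sums, compositions, inverses, and finite maxima and minima.

\subsection{Cascade Switched Systems}

Let $\cP$ be a finite set of modes. The continuous state is
$z=(x,e)\in\R^{n_c}\times\R^{n_o}$ and the disturbance is $d\in\R^{n_d}$. The
vector fields and the reset map have the cascade form
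\[
F_p(z,d):=\big(f_{c,p}(x,e),\,f_{o,p}(e,d)\big),\qquad
g(z,d):=\big(g_c(x,e),\,g_o(e,d)\big),
\]
where each $F_p$ is continuous and $F_p(0,0)=0$. Switching with average
dwell-time $\tau_a>0$ and chatter bound $N_0\ge1$ is modeled by a timer $\tau$,
as in \citep{GoebSanf12}. With
$\xi=(z,p,\tau)\in\cX:=\R^{n_c+n_o}\times\cP\times[0,N_0]$, the resulting hybrid
system is
\begin{subequations}\label{eq:sys}
\begin{align}
\dot z&=F_p(z,d), & \dot p&=0, & \dot\tau&\in[0,1/\tau_a],
 && \text{for }\tau\in[0,N_0],\label{eq:sysFlow}\\
z^+&=g(z,d), & p^+&\in\cP\setminus\{p\}, & \tau^+&=\tau-1,
 && \text{for }\tau\in[1,N_0].\label{eq:sysJump}
\end{align}
\end{subequations}
The target set is $\cA_0:=\{0\}\times\cP\times[0,N_0]$. The distance from $\xi$
to $\cA_0$ is $|z|$.

\subsection{ISS Lyapunov Functions}

The following is Definition~2 of \citep{ZhanTanw19}, written out for
\eqref{eq:sys}. As in the proof given there, smoothness means continuous
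differentiability. Derivatives are taken in $(z,\tau)$, with $p$ fixed.

\begin{defn}\label{def:iss}
A $C^1$ function $W:\cX\to\Rp$ is an {\it ISS Lyapunov function} for
\eqref{eq:sys} with respect to $\cA_0$ if there are
$\alpha_1,\alpha_2,\widehat\alpha\in\Kinf$ and $\widehat\gamma\in\cK$ such that
\begin{equation}\label{eq:defBound}
\alpha_1(|z|)\le W(\xi)\le\alpha_2(|z|),\qquad \xi\in\cX,
\end{equation}
and, whenever $|z|\ge\widehat\gamma(|d|)$,
\begin{equation}\label{eq:defDecr}
\langle\nabla W(\xi),f\rangle\le-\widehat\alpha(|z|),\qquad
W(\xi^+)-W(\xi)\le-\widehat\alpha(|z|)
\end{equation}
for every velocity $f$ allowed by \eqref{eq:sysFlow} and every successor $\xi^+$
allowed by \eqref{eq:sysJump} at $(\xi,d)$.
\end{defn}

\section{Stability of the Cascade}\label{sec:cascade}

We first construct the functions that enter the statement of the theorem, and
then prove the theorem itself.

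\subsection{Lyapunov Functions for the Modes}

The hypotheses are those of \citep{ZhanTanw19}. They are required for all
$p\in\cP$ and all $(x,e,d)$, and every function denoted by a decorated $\alpha$,
$\gamma$ or $\rho$ in them is of class $\Kinf$.

\begin{description}
\item[(L1)] There is a $C^1$ function $V_{o,p}$ with
$\ul\alpha_{o,p}(|e|)\le V_{o,p}(e)\le\ol\alpha_{o,p}(|e|)$ and
\[
\langle\nabla V_{o,p}(e),f_{o,p}(e,d)\rangle
\le-\alpha_{o,p}(V_{o,p}(e))+\gamma_{o,p}(|d|).
\]
\item[(L2)] There is a $C^1$ function $V_{c,p}$ with
$\ul\alpha_{c,p}(|x|)\le V_{c,p}(x)\le\ol\alpha_{c,p}(|x|)$ and
\[
\langle\nabla V_{c,p}(x),f_{c,p}(x,e)\rangle
\le-\alpha_{c,p}(V_{c,p}(x))+\gamma_{c,p}(V_{o,p}(e)).
\]
\item[(L3)] The ratio $\ol\nu_p(s):=\gamma_{c,p}(s)/\alpha_{o,p}(s)$ stays
bounded as $s\to0^+$.
\item[(A1)] The resets satisfy $|g_c(x,e)|\le\widehat\alpha_c(|z|)$ and
$|g_o(e,d)|\le\widehat\alpha_o(|e|)+\widehat\rho_o(|d|)$.
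\end{description}

Let $\nu_p:\Rp\to\Rp$ be any continuous nondecreasing function with
$\nu_p\ge4\ol\nu_p$ on $(0,\infty)$. By (L3), one choice is
$4\sup_{0<r\le s}\ol\nu_p(r)$, extended by continuity to $s=0$. Put
\begin{equation}\label{eq:Vp}
\ell_p(s):=\int_0^s\nu_p(r)\,dr,\qquad
V_p(z):=\ell_p(V_{o,p}(e))+V_{c,p}(x).
\end{equation}
Then $\ell_p\in\Kinf$ and $V_p$ is $C^1$. This is the change of supply functions
of \citet{SontTeel95}, in the form used by \citet{TanwTeel15}. The next
statement is Proposition~2 of \citep{ZhanTanw19}. Its role here is to supply the
data of the theorem, and we include the usual proof in condensed form.

\begin{prop}\label{prop:Vp}
Under (L1), (L2), (L3) and (A1), there are
$\ul\alpha_p,\ol\alpha_p,\alpha_p,\gamma_p,\chi,\rho\in\Kinf$ such that, for all
$z$, $d$ and $p,q\in\cP$ with $q\ne p$,
\begin{subequations}\label{eq:three}
\begin{gather}
\ul\alpha_p(|z|)\le V_p(z)\le\ol\alpha_p(|z|),\label{eq:VBound}\\
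\langle\nabla V_p(z),F_p(z,d)\rangle\le-\alpha_p(V_p(z))+\gamma_p(|d|),
\label{eq:VFlow}\\
V_q(g(z,d))\le\chi(V_p(z))+\rho(|d|).\label{eq:VJump}
\end{gather}
\end{subequations}
\end{prop}

\begin{proof}
Let $\kappa_p:=\ell_p\circ\ol\alpha_{o,p}$. One of $|x|$, $|e|$ is at least
$|z|/2$, so \eqref{eq:VBound} holds with
\[
\ul\alpha_p(s):=\min\{\ell_p(\ul\alpha_{o,p}(s/2)),\ \ul\alpha_{c,p}(s/2)\},
\qquad \ol\alpha_p:=\kappa_p+\ol\alpha_{c,p}.
\]

Write $u:=V_{o,p}(e)$ and $w:=V_{c,p}(x)$, and set
$\theta_p:=\alpha_{o,p}^{-1}\circ(2\gamma_{o,p})$ and
$\gamma_p:=(\nu_p\circ\theta_p)\,\gamma_{o,p}\in\Kinf$. Then
\[
\nu_p(u)\gamma_{o,p}(|d|)\le\tfrac12\nu_p(u)\alpha_{o,p}(u)+\gamma_p(|d|),
\]
because the first term on the right suffices if $u\ge\theta_p(|d|)$, and the
second suffices otherwise. By (L1), (L2) and
$\nu_p\alpha_{o,p}\ge4\gamma_{c,p}$, it follows that
\[
\langle\nabla V_p,F_p\rangle\le-\gamma_{c,p}(u)-\alpha_{c,p}(w)+\gamma_p(|d|).
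\]
One of $\ell_p(u)$, $w$ is at least $V_p(z)/2$, which gives \eqref{eq:VFlow}
with\footnote{The formula in \citep{ZhanTanw19} has $\frac12\ell_p^{-1}(s)$ in
place of $\ell_p^{-1}(s/2)$. It is no larger, since $\ell_p^{-1}$ is concave, so
it satisfies \eqref{eq:VFlow} too.}
\[
\alpha_p(s):=\min\{\alpha_{c,p}(s/2),\ \gamma_{c,p}(\ell_p^{-1}(s/2))\}.
\]

Finally, (A1) and $\kappa_q(a+b)\le\kappa_q(2a)+\kappa_q(2b)$ for $a,b\ge0$ give
\[
V_q(g(z,d))\le\kappa_q(2\widehat\alpha_o(|z|))
+\ol\alpha_{c,q}(\widehat\alpha_c(|z|))+\kappa_q(2\widehat\rho_o(|d|)).
\]
Since $|z|\le\ul\alpha_p^{-1}(V_p(z))$, we obtain \eqref{eq:VJump} with
\[
\chi:=\max_{p,q}\big(\kappa_q\circ(2\widehat\alpha_o)
+\ol\alpha_{c,q}\circ\widehat\alpha_c\big)\circ\ul\alpha_p^{-1},\qquad
\rho:=\max_q\,\kappa_q\circ(2\widehat\rho_o).\qedhere
\]
\end{proof}

\subsection{Lyapunov Function for the Hybrid System}

Fix any $\Kinf$ functions satisfying \eqref{eq:three}; they need not be the ones
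just constructed. Let $c_0>0$, and let $\psi\in\Kinf$ be $C^1$ on $\Rp$ with
\begin{equation}\label{eq:psi}
\psi(s)\le c_0s\quad\text{and}\quad\psi(s)\le\alpha_p(s),
\qquad s\ge0,\ p\in\cP.
\end{equation}
Define $\varphi(0):=0$ and
\begin{equation}\label{eq:phi}
\varphi(s):=\exp\left(\int_1^s\frac{2c_0}{\psi(r)}\,dr\right),\qquad s>0.
\end{equation}

\begin{thm}\label{thm:main}
Suppose that system \eqref{eq:sys} satisfies (L1), (L2), (L3) and (A1). Let
$V_p$, $\chi$, $\psi$ and $\varphi$ be as in \eqref{eq:Vp}--\eqref{eq:phi}. If
\begin{equation}\label{eq:adt}
\tau_a>\zeta_0:=\sup_{s\ge0}\int_s^{\chi(s)}\frac{dr}{\psi(r)},
\end{equation}
then, for every $\zeta\in(\zeta_0,\tau_a)$, the function
\begin{equation}\label{eq:W}
W(z,p,\tau):=\exp(2c_0\zeta\tau)\,\varphi(V_p(z))
\end{equation}
is an ISS Lyapunov function for \eqref{eq:sys} with respect to $\cA_0$.
\end{thm}

The integral in \eqref{eq:adt} is zero for $s=0$. Hence $\zeta_0\ge0$ and
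$\zeta>0$.

\begin{remark}\label{rem:orig}
Theorem~1 of \citep{ZhanTanw19} has the same conclusion, for the same $W$. It
assumes in addition that $\psi'(0)=0$, and it replaces $\zeta_0$ by
\[
\zeta^*:=\sup_{s\ge0}\int_s^{(1+\eps)\chi(s)}\frac{dr}{\psi(r)}
\]
for some $\eps>0$. Since $\zeta^*\ge\zeta_0$, that theorem is contained in
Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}
The function $\varphi$ comes from \citet{PralWang96}, as does the idea of
examining $\varphi''$ near the origin. We need only that $\varphi'$ has a finite
limit at zero, and not the value of this limit.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\it Regularity and bounds.} Since $2c_0/\psi(r)\ge2/r$, we have
$\varphi(s)\le s^2$ on $[0,1]$ and $\varphi(s)\ge s^2$ on $[1,\infty)$, so
$\varphi\in\Kinf$. On $(0,\infty)$,
\[
\varphi'=\frac{2c_0\varphi}{\psi}>0,\qquad
\varphi''=(2c_0-\psi')\frac{\varphi'}{\psi}.
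\]
By \eqref{eq:psi}, $\psi'(0)\le c_0$, so $\varphi'$ is increasing near zero.
Being positive, it has a finite limit there. Thus $\varphi$ is $C^1$ on $\Rp$,
and $W$ is $C^1$. With $\ul\alpha:=\min_p\ul\alpha_p$ and
$\ol\alpha:=\max_p\ol\alpha_p$, the bounds \eqref{eq:defBound} hold for
$\alpha_1:=\varphi\circ\ul\alpha$ and
$\alpha_2:=\exp(2c_0\zeta N_0)\,\varphi\circ\ol\alpha$.

\medskip\noindent
{\it The threshold.} Set
\[
\delta:=\tfrac12\min\{1-\zeta/\tau_a,\ \zeta-\zeta_0\}>0,\qquad
\gamma:=\max\{\rho,\ \max_p\gamma_p\},\qquad
\widehat\gamma:=\ul\alpha^{-1}\circ\psi^{-1}\circ(\gamma/\delta).
\]
Let $|z|\ge\widehat\gamma(|d|)$ and write $v:=V_p(z)$. Then
$\gamma(|d|)\le\delta\psi(v)$, so \eqref{eq:VFlow} and \eqref{eq:VJump} become
\begin{equation}\label{eq:absorbed}
\langle\nabla V_p,F_p\rangle\le-\psi(v)+\delta\psi(v),\qquad
V_{p^+}(z^+)\le\chi(v)+\delta\psi(v).
\end{equation}
If $v=0$, then $z=0$ and $W(\xi)=W(\xi^+)=0$. Moreover $\nabla W(\xi)=0$,
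because $\varphi(0)=0$ and $V_p$ is minimal at the origin. In this case
\eqref{eq:defDecr} is trivial, so we assume $v>0$.

\medskip\noindent
{\it Flows.} From $\varphi'=2c_0\varphi/\psi$ and \eqref{eq:absorbed},
\[
\frac{\langle\nabla W(\xi),f\rangle}{2c_0W(\xi)}
=\zeta\dot\tau+\frac{\langle\nabla V_p,F_p\rangle}{\psi(v)}
\le\frac{\zeta}{\tau_a}-1+\delta\le-\delta.
\]

\medskip\noindent
{\it Jumps.} Let $m:=\max\{v,\chi(v)\}$. The integral of $1/\psi$ over $[v,m]$
is at most $\zeta_0$. Its integral over $[m,m+\delta\psi(v)]$ is at most
$\delta$, because $\psi\ge\psi(v)$ on that interval. By \eqref{eq:absorbed} and
$\tau^+=\tau-1$,
\[
\frac{W(\xi^+)}{W(\xi)}
\le\exp\left(2c_0\Big(-\zeta+\int_v^{m+\delta\psi(v)}\frac{dr}{\psi(r)}\Big)\right)
\le\exp\big(2c_0(-\zeta+\zeta_0+\delta)\big)\le\exp(-2c_0\delta).
\]
Since $W(\xi)\ge\alpha_1(|z|)$ and $2c_0\delta\ge1-\exp(-2c_0\delta)$, both
inequalities in \eqref{eq:defDecr} hold with
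$\widehat\alpha:=(1-\exp(-2c_0\delta))\,\alpha_1$.
\end{proof}

\subsection{Linear Rates}

When the rates in \eqref{eq:three} are linear, the theorem gives the familiar
logarithmic bound on the average dwell-time.

\begin{cor}\label{cor:lin}
Assume (L1), (L2), (L3) and (A1), and suppose that \eqref{eq:three} holds with
$\alpha_p(s)=as$ and $\chi(s)=\mu s$, where $a>0$ and $\mu\ge1$. If
$\tau_a>\zeta>(\ln\mu)/a$, then $\exp(2a\zeta\tau)V_p(z)^2$ is an ISS Lyapunov
function for \eqref{eq:sys} with respect to $\cA_0$.
\end{cor}

\begin{proof}
Take $c_0=a$ and $\psi(s)=as$ in Theorem~\ref{thm:main}. Then $\varphi(s)=s^2$
and $\zeta_0=(\ln\mu)/a$.
\end{proof}

\begin{remark}
This is the function that \citet[Section~3.3]{ZhanTanw19} obtain for linear
subsystems, with the same choice of $\psi$. That choice does not meet their
condition $\psi'(0)=0$, and no choice that meets it gives a finite $\zeta^*$ for
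this $\chi$. Indeed, if $\psi'(0)=0$ and $k:=(1+\eps)\mu>1$, then
\[
\int_s^{ks}\frac{dr}{\psi(r)}\ge\frac{(k-1)s}{\psi(ks)}\to\infty
\qquad\text{as }s\to0^+.
\]
Dropping the condition therefore brings their linear example within the scope of
the theorem.
\end{remark}

\section{Conclusion}\label{sec:conc}

The ISS Lyapunov function of Zhang and Tanwani can be verified directly from the
definition. A single threshold limits the effect of the disturbance on $\log W$
by the same constant along flows and at jumps, and the strict inequalities
$\zeta_0<\zeta<\tau_a$ leave room for that constant. The cascade structure is
used only to obtain \eqref{eq:three}. The proof of Theorem~\ref{thm:main}
therefore applies to any system of the form \eqref{eq:sys} with finitely many
$C^1$ functions $V_p$ satisfying those three inequalities, under conditions
\eqref{eq:psi} and \eqref{eq:adt}.

\begin{thebibliography}{99}

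\bibitem[Ahmed et~al.(2024)]{AhmeBach24}
Ahmed, S., Bachmann, P., Trenn, S., 2024. Lyapunov characterization for ISS of
impulsive switched systems. arXiv:2410.22521.

\bibitem[Cai and Teel(2009)]{CaiTeel09}
Cai, C., Teel, A.R., 2009. Characterizations of input-to-state stability for
hybrid systems. Systems \& Control Letters 58, 47--53.

\bibitem[Dashkovskiy and Mironchenko(2013)]{DashMiro13}
Dashkovskiy, S., Mironchenko, A., 2013. Input-to-state stability of nonlinear
impulsive systems. SIAM Journal on Control and Optimization 51, 1962--1987.
arXiv:1212.5481.

\bibitem[Goebel et~al.(2012)]{GoebSanf12}
Goebel, R., Sanfelice, R.G., Teel, A.R., 2012. Hybrid Dynamical Systems:
Modeling, Stability, and Robustness. Princeton University Press.

\bibitem[Hespanha et~al.(2008)]{HespLibe08}
Hespanha, J.P., Liberzon, D., Teel, A.R., 2008. Lyapunov conditions for
input-to-state stability of impulsive systems. Automatica 44, 2735--2744.

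\bibitem[Hespanha and Morse(1999)]{HespMors99}
Hespanha, J.P., Morse, A.S., 1999. Stability of switched systems with average
dwell-time. In: Proc. 38th IEEE Conference on Decision and Control, 2655--2660.

\bibitem[Kellett(2014)]{Kell14}
Kellett, C.M., 2014. A compendium of comparison function results. Mathematics of
Control, Signals, and Systems 26, 339--374.

\bibitem[Liberzon et~al.(2014)]{LibeNesi14}
Liberzon, D., Ne\v{s}i\'c, D., Teel, A.R., 2014. Lyapunov-based small-gain
theorems for hybrid systems. IEEE Transactions on Automatic Control 59,
1395--1410.

\bibitem[Liberzon and Shim(2015)]{LibeShim15}
Liberzon, D., Shim, H., 2015. An asymptotic ratio characterization of
input-to-state stability. IEEE Transactions on Automatic Control 60, 3401--3404.

\bibitem[Liu et~al.(2022)]{LiuTanw22}
Liu, S., Tanwani, A., Liberzon, D., 2022. ISS and integral-ISS of switched
systems with nonlinear supply functions. Mathematics of Control, Signals, and
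Systems 34, 297--327.

\bibitem[Mancilla-Aguilar and Haimovich(2020)]{MancHaim20}
Mancilla-Aguilar, J.L., Haimovich, H., 2020. Uniform input-to-state stability
for switched and time-varying impulsive systems. IEEE Transactions on Automatic
Control 65, 5028--5042. arXiv:1904.03440.

\bibitem[Praly and Wang(1996)]{PralWang96}
Praly, L., Wang, Y., 1996. Stabilization in spite of matched unmodeled dynamics
and an equivalent definition of input-to-state stability. Mathematics of
Control, Signals, and Systems 9, 1--33.

\bibitem[Samoilenko and Perestyuk(1995)]{SamoPere95}
Samoilenko, A.M., Perestyuk, N.A., 1995. Impulsive Differential Equations. World
Scientific.

\bibitem[Sontag(1989)]{Sont89}
Sontag, E.D., 1989. Smooth stabilization implies coprime factorization. IEEE
Transactions on Automatic Control 34, 435--443.

\bibitem[Sontag and Teel(1995)]{SontTeel95}
Sontag, E.D., Teel, A.R., 1995. Changing supply functions in input/state stable
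systems. IEEE Transactions on Automatic Control 40, 1476--1478.

\bibitem[Sontag and Wang(1995)]{SontWang95}
Sontag, E.D., Wang, Y., 1995. On characterizations of the input-to-state
stability property. Systems \& Control Letters 24, 351--359.

\bibitem[Tanwani et~al.(2015)]{TanwTeel15}
Tanwani, A., Teel, A.R., Prieur, C., 2015. On using norm estimators for
event-triggered control with dynamic output feedback. In: Proc. 54th IEEE
Conference on Decision and Control.

\bibitem[Vu et~al.(2007)]{VuChat07}
Vu, L., Chatterjee, D., Liberzon, D., 2007. Input-to-state stability of switched
systems and switching adaptive control. Automatica 43, 639--646.

\bibitem[Zhang and Tanwani(2019)]{ZhanTanw19}
Zhang, G., Tanwani, A., 2019. ISS Lyapunov functions for cascade switched
systems and sampled-data control. Automatica 105, 216--227. Corrected version:
arXiv:1904.00616.

\end{thebibliography}

\end{document}
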